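# Beyond Raw Clusters: Almost Optimal Stochastic Gradient Methods Using the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated stochastic gradient methods minimize an average of $n$ smooth convex functions with about $n+\sqrt{n\kappa}$ gradient evaluations, where $\kappa$ is the condition number. For least squares, structure in the data, such as clustering or low coherence, replaces the $n$ under the square root by something much smaller. We show that this speed-up does not need a quadratic objective, and we determine how far it goes.

We define the *effective sample size* $N(\rho)$ of an arbitrary convex finite sum at curvature scale $\rho$. For a $\mu$-strongly convex objective, let $W=\max_\rho N(\rho)\sqrt{\rho/\mu}$. Our algorithm NestedAVR uses $\widetilde O(n+W^{1+o(1)})$ gradients, and $\Omega(n+W)$ are necessary for every possible function $N(\cdot)$. We assume nothing about how the Hessians vary from point to point. The main tool is a dimension-free concentration inequality for stochastic gradients, in the norm defined by a level set of the objective.

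## 1 Introduction

Training a convex model on $n$ examples means solving

$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}{=}f(x)+\Psi(x)\stackrel{\rm def}{=}\frac1n\sum_{i=1}^n f_i(x)+\Psi(x)\Big\}, \tag{1.1}$$

where $f_i$ is the loss on example $i$ and $\Psi$ is a simple regularizer or constraint. Suppose the $f_i$ are convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. Variance reduction [11] combined with acceleration [3, 8, 15] solves (1.1) with

$$\widetilde O\big(n+\sqrt{n\kappa}\big) \tag{1.2}$$

evaluations of individual gradients. This is optimal in the worst case [18].

The worst case, however, has examples that say nothing about one another. If the $f_i$ differed only by linear terms, one pass over the data and $\widetilde O(\sqrt\kappa)$ further gradients would be enough. A large dataset typically lies between these two extremes. This paper asks how the gradient complexity of (1.1) depends on where it lies.

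### 1.1 Known Results and Our Notion of Effective Sample Size

Three lines of work exploit such structure.

- **Clustering.** Allen-Zhu, Yuan and Sridharan [4] consider data with $s$ clusters of average squared diameter $\delta$. For least squares, their ClusterACDM takes $\widetilde O(n+\sqrt{(sL+n\delta)/\mu})$ iterations. For general convex functions, their ClusterSVRG lowers the variance but has the same worst-case rate as SVRG.
- **Low coherence.** For least squares, Jain et al. [10] obtain the rate $\sqrt{\tilde\kappa\kappa}$, where $\tilde\kappa$ is the statistical condition number. Agarwal et al. [2] obtain $\sqrt{d\kappa}$ by leverage score sampling. They also treat losses whose second derivative lies in $[1/M,M]$, at a cost polynomial in $M$, and leave broader problems for future work.
- **Hessian similarity.** If the Hessians of the $f_i$ are within $\delta$ of that of $f$, then $\widetilde O(n+n^{3/4}\sqrt{\delta/\mu})$ accesses suffice, where an access may solve a proximal problem for one $f_i$ [14, 16].

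The first two lines need functions that are quadratic or nearly so. The third allows general functions but pays $n^{3/4}$ in place of $\sqrt n$. We study a quantity that covers all three. For $\rho>0$, call numbers $\tau_i(\rho)$ *curvature scores* if

$$\tfrac1n\nabla^2 f_i(x)\preceq \tau_i(\rho)\,\big(\nabla^2 f(x)+\rho I\big)\qquad\text{for every feasible }x .$$

Their sum $N(\rho)$ is the *effective sample size* at scale $\rho$. It has the following properties.

- It is defined for every finite sum, and one can always take $N(\rho)\le\min\{n,L/\rho\}$.
- It compares Hessians only at the *same* point. The Hessians at two different points may be unrelated.
- For least squares, the best scores are the ridge leverage scores, and $N(\rho)$ is the usual effective dimension.

### 1.2 Our New Results

Define

$$W\stackrel{\rm def}{=}\max_{\mu\le\rho\le L}N(\rho)\sqrt{\rho/\mu}. \tag{1.3}$$

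We prove that $n+W$ is the gradient complexity of (1.1), up to subpolynomial factors. Our algorithm NestedAVR (nested accelerated variance reduction) uses $\widetilde O(n+W^{1+o(1)})$ gradients (Theorem 3.1). For every possible function $N(\cdot)$, every randomized algorithm needs $\Omega(n+W)$ gradients on some problem with that effective sample size (Theorem 4.1).

Without structure, $W\le\sqrt{n\kappa}$, in agreement with (1.2). With structure we get the following bounds, which to our knowledge are new for non-quadratic functions. The table omits logarithmic and $\kappa^{o(1)}$ factors.

| structure | previously known | this paper, for all smooth convex $f_i$ |
|---|---|---|
| $s$ clusters of quality $\delta$ | $n+\sqrt{(sL+n\delta)/\mu}$ for least squares [4] | $n+\sqrt{(sL+n\delta)/\mu}$ |
| $\nabla^2f_i\preceq\tilde\kappa\nabla^2f$ | rate $\sqrt{\tilde\kappa\kappa}$ for least squares [2, 10] | $n+\sqrt{\tilde\kappa\kappa}$ |
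| Hessians within $\delta$ | $n+n^{3/4}\sqrt{\delta/\mu}$, not counting local solves [14, 16] | $n+\sqrt{n\delta/\mu}+\sqrt\kappa$ |

The algorithm also runs in a single pass over a stream of samples (Theorem 4.2). This takes the acceleration of SGD in [10] beyond least squares.

**Techniques Behind NestedAVR.** For a quadratic with Hessian $H$, the right norm for gradient noise is the $H^{-1}$ norm. In that norm, a mini-batch of size about $N$ is accurate. A general convex function has no such matrix. Its natural geometry is that of a level set, which can be an arbitrary convex body. If the level set is a cube, for instance, noise is measured in $\ell_1$, where averaging fewer than $d$ independent vectors need not help at all.

Our main technical result, Theorem 3.3, says that this obstacle never arises for stochastic gradients. About $N/\eta^2$ samples give relative error $\eta$ simultaneously in all directions of a level set, whatever its shape and dimension. The proof uses a potential made of rescaled copies of $f$. The potential appears only in the analysis.

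The algorithm then nests accelerated proximal point methods with increasing regularization. The level with regularization $\rho$ is visited about $\sqrt{\rho/\mu}$ times and needs mini-batches of size about $N(\rho)$. This gives (1.3).

### 1.3 To Practitioners

**What must be known.** NestedAVR needs upper bounds on the curvature scores at a few scales, which it uses as sampling weights. A clustering supplies them. If the clusters have comparable sizes and bounded diameters, uniform sampling suffices and the clustering need not be computed.

**What is not claimed.** Our constants are large, and we report no experiments. The scores must hold on the whole feasible set. They can therefore be large for hinge-like losses, where different examples supply the curvature in different regions. We do not know whether the $\kappa^{o(1)}$ overhead can be made polylogarithmic.

### 1.4 Other Related Work

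Hofmann et al. [9] share gradients between neighboring examples, at the price of a bias. Stochastic second-order methods [1] exploit leverage scores in regions where the Hessian is stable. Variance reduction under relative smoothness [7] uses a condition like ours, but needs extra regularity of the reference function.

We borrow several ideas. Accelerating through inexact proximal steps follows [8, 15]. Nested gradient estimators were used for nonconvex problems in [19], and recursion over regularization scales was used for linear systems in [6]. Controlling a martingale with a convex potential is classical [17], and strongly convex potentials are a standard way to bound linear classes [12]. What is new here is the potential of Lemma A.1, which exists for every smooth convex function.

**Roadmap.** Section 2 fixes notation. Section 3 presents NestedAVR and the concentration inequality. Section 4 states the lower bound and the single-pass result. The proofs are in Appendices A, B and C.

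## 2 Preliminaries

In (1.1), $\Psi$ is proper, closed and convex, with domain $X$. Each $f_i$ is convex and $L_i$-smooth, and $L\ge\frac1n\sum_iL_i$. The function $F$ is $\mu$-strongly convex with minimum value $F^*$. By enlarging $L$ we may assume $\kappa=L/\mu\ge16$. Norms are Euclidean unless marked otherwise.

### 2.1 Effective Sample Size

For a differentiable function $g$, let $D_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle$. We write $g\preceq h$ if $D_g\le D_h$ on $X\times X$. This holds whenever $\nabla^2g\preceq\nabla^2h$ on $X$, but we never need second derivatives. Let $f^\rho=f+\frac\rho2\|\cdot\|^2$.

**Definition 2.1** (effective sample size). *For $\rho\in[\mu,L]$, positive numbers $\tau_1(\rho),\dots,\tau_n(\rho)$ are curvature scores if $\frac1nf_i\preceq\tau_i(\rho)f^\rho$ for all $i$. We put $N(\rho)=\sum_i\tau_i(\rho)$.*

The inequality for $f_i$ always holds with score $1$, and also with score $L_i/(n\rho)$. Scores may also be increased. So we assume throughout that $1\le N(\rho)\le\min\{n,L/\rho\}$. In particular $W\ge\sqrt\kappa$.

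A *sample at scale $\rho$* is the function $g=\frac{N(\rho)}{n\tau_i(\rho)}f_i$, where $i$ is drawn with probability $\tau_i(\rho)/N(\rho)$. It satisfies

$$g\text{ is convex},\qquad \mathbb E[g]=f,\qquad g\preceq N(\rho)f^\rho. \tag{2.1}$$

**Definition 2.2** (clustering of functions). *A partition $[n]=S_1\cup\dots\cup S_s$ is an $(s,\gamma,\delta)$ clustering, with $\gamma\ge1$, if there are $\delta_i\ge0$ with average at most $\delta$ such that*

$$f_i\preceq\frac{\gamma}{|S_c|}\sum_{j\in S_c}f_j+\frac{\delta_i}2\|\cdot\|^2\qquad\text{for every }c\text{ and }i\in S_c .$$

**Example 2.3.** Let $a_1,\dots,a_n$ be data vectors of norm at most $1$.

(a) *Least squares.* An $(s,\delta)$ raw clustering in the sense of [4] is an $(s,2,\delta)$ clustering. If $\bar a$ is the mean of the cluster of $a_i$, then $a_ia_i^\top\preceq2\bar a\bar a^\top+2\|a_i-\bar a\|^2I$. The matrix $\bar a\bar a^\top$ is at most the cluster average of $a_ja_j^\top$. The cluster average of $2\|a_i-\bar a\|^2$ equals the average squared pairwise distance.

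(b) *Logistic regression on a ball of radius $R$.* Clusters of diameter $r\le1/R$ form an $(s,2e,r^2/2)$ clustering. The second derivative of the loss is at most $1/4$ and its logarithm is $1$-Lipschitz. Hence $\nabla^2f_i\preceq2e^{rR}\nabla^2f_j+\frac{r^2}2I$ within a cluster. Across the ball, the Hessians can still change by a factor exponential in $R$.

(c) *One cluster.* The last two rows of the table in Section 1.2 are $(1,\tilde\kappa,0)$ and $(1,1,\delta)$ clusterings.

### 2.2 Convex Optimization and Probability

An algorithm accesses the $f_i$ through *queries*, each returning the value and gradient of one $f_i$ at one point. It may also take proximal steps for $\Psi$. We use two published results.

**Theorem 2.4** (consequence of [18, Theorem 8]). *There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge2$, $\bar L\ge C_0m\mu$ and $\Delta_0/\varepsilon\ge C_0\bar L/\mu$. For every randomized algorithm there is an average of $m$ functions, each $\bar L$-smooth and $\mu$-strongly convex, over a closed convex set and with initial error at most $\Delta_0$, on which the algorithm needs $c_0\sqrt{m\bar L/\mu}$ queries to reach expected error below $\varepsilon$.*

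**Theorem 2.5** (Talagrand's inequality, in the form of [5]). *Let $Y_1,\dots,Y_b$ be i.i.d. mean-zero random vectors and let $\mathcal T$ be a compact set. Suppose $|\langle Y_1,w\rangle|\le M$ and $\mathbb E\langle Y_1,w\rangle^2\le\sigma^2$ for all $w\in\mathcal T$. Let $Z=\sup_{w\in\mathcal T}\langle\frac1b\sum_jY_j,w\rangle$. With probability at least $1-p$,*

$$Z\le2\,\mathbb EZ+\sigma\sqrt{2\ln(1/p)/b}+2M\ln(1/p)/b .$$

## 3 NestedAVR Algorithm

### 3.1 Previous Solutions

The reductions of [8, 15] minimize $F$ by solving $\widetilde O(\sqrt{\rho/\mu})$ problems of the form $F+\frac\rho2\|\cdot-y\|^2$. SVRG solves each with $\widetilde O(n+L/\rho)$ gradients, and $\rho=L/n$ gives (1.2).

Two costs stand in the way of a better bound. Every subproblem pays $n$ for a full gradient, and the term $L/\rho$ comes from measuring noise in the Euclidean norm. ClusterACDM avoids both by rotating the dual variables. That works because the dual of least squares keeps its form under rotations, which is not true for other losses.

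### 3.2 Our New Algorithm

We are given $x^0\in X$, a bound $\Delta_0\ge F(x^0)-F^*$, an accuracy $\varepsilon\le\Delta_0$ and a failure probability $p\le1/2$. Set

$$q=e^{27+2\sqrt{\ln\kappa\ln\ln\kappa}},\quad J=8+\lceil\log_q\kappa\rceil,\quad \alpha=q^{-1/2},\quad T=\lceil8\sqrt q\ln q\rceil,\quad \ell=\Big\lceil\ln\frac{\kappa\Delta_0}\varepsilon\Big\rceil .$$

For $0\le j\le J$ and a large absolute constant $C$, set

$$\rho_j=\mu q^j,\qquad\bar\rho_j=\min\{\rho_j,L\},\qquad b_j=\big\lceil Cq^{18}N(\bar\rho_j)\ln(\kappa\ell/p)\big\rceil .$$

The *level-$j$ problem with data $(x,v)$* is to minimize

$$P(u)=D_f(u,x)+\langle v,u\rangle+\tfrac{\rho_j-\mu}2\|u-x\|^2+\Psi(u). \tag{3.1}$$

This function is $F+\frac{\rho_j-\mu}2\|\cdot\|^2$ plus an affine term, so it is $\rho_j$-strongly convex. The gradient of its smooth part at $x$ is $v$ by definition, so no pass over the data is needed to find it. Both routines below approximately minimize (3.1).

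**Algorithm 1** NestedAVR

1. Set $x\leftarrow x^0$.
2. Repeat $\ell$ times: $x\leftarrow\mathsf{Solve}_0(x,\nabla f(x))$.
3. Return $x$.

$\mathsf{Solve}_j(x_0,v)$:

1. If $j=J$, return $\arg\min_u\{\langle v,u\rangle+\frac{\rho_J-\mu}2\|u-x_0\|^2+\Psi(u)\}$.
2. For $k=0,\dots,6$:
   - draw fresh samples $g_1,\dots,g_{b_j}$ at scale $\bar\rho_j$;
   - $v_k\leftarrow v+(\rho_j-\mu)(x_k-x_0)+\frac1{b_j}\sum_{i}\big(\nabla g_i(x_k)-\nabla g_i(x_0)\big)$;
   - $x_{k+1}\leftarrow\mathsf{Accelerate}_j(x_k,v_k)$.
3. Return $x_7$.

$\mathsf{Accelerate}_j(x,v)$:

1. Set $w_0\leftarrow x$ and $z_0\leftarrow x$.
2. For $t=0,\dots,T$:
   - $y_t\leftarrow(w_t+\alpha z_t)/(1+\alpha)$;
   - $w_{t+1}\leftarrow\mathsf{Solve}_{j+1}\big(x,\ v+(\rho_{j+1}-\rho_j)(x-y_t)\big)$;
   - $z_{t+1}\leftarrow w_t+(w_{t+1}-w_t)/\alpha$.
3. Return $w_{T+1}$.

From now on, $\Gamma$ denotes a factor of the form $\exp(O(\sqrt{\ln\kappa\ln\ln\kappa}))=\kappa^{o(1)}$.

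**Theorem 3.1** (main)**.** *With probability at least $1-p$, NestedAVR outputs $x$ with $F(x)-F^*\le\varepsilon$. It makes at most*

$$\big(n+\Gamma\,W\ln(\ell/p)\big)\cdot\ell$$

*queries and takes at most $\Gamma\sqrt\kappa\,\ell$ proximal steps.*

**Corollary 3.2.** *Given an $(s,\gamma,\delta)$ clustering and its numbers $\delta_i$, Theorem 3.1 holds with $W\le\sqrt{\gamma sL/\mu}+\sqrt{n\delta/\mu}$.*

*Proof.* Since $\frac1n\sum_{j\in S_c}f_j\preceq f$, the numbers $\frac\gamma{|S_c|}+\frac{\delta_i}{n\rho}$ are curvature scores. So we may take $N(\rho)\le\min\{\gamma s,L/\rho\}+\min\{n,\delta/\rho\}$. Bound each minimum by the geometric mean of its two terms. □

The theorem rests on the following inequality.

**Theorem 3.3** (concentration on convex sets)**.** *Let $0<\rho\le L$ and $N\ge1$. Let $g_1,\dots,g_b$ be i.i.d. smooth convex functions with $\mathbb E[g_j]=f$ and $g_j\preceq Nf^\rho$. Let $\mathcal C\subseteq X$ be compact and convex, and let $x,y\in\mathcal C$ satisfy*

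$$D_{f^\rho}(u,x)\le\Delta\quad\text{and}\quad D_{f^\rho}(u,y)\le\Delta\qquad\text{for all }u\in\mathcal C .$$

*Define the estimation error*

$$\xi=\frac1b\sum_{j=1}^b\big(\nabla g_j(x)-\nabla g_j(y)\big)-\big(\nabla f(x)-\nabla f(y)\big).$$

*There is an absolute constant $C_1$ such that, if $\eta,p\in(0,\frac12]$ and $b\ge\frac{C_1N}{\eta^2}\ln\frac{NL}{\rho\eta p}$, then with probability at least $1-p$,*

$$\sup_{u,u'\in\mathcal C}\langle\xi,u-u'\rangle\le\eta\Delta .$$

**High-Level Intuition.** The vector $\nabla g(x)-\nabla g(y)$ can have a large component in some direction only if $g$ is curved in that direction somewhere between $x$ and $y$. Since $g\preceq Nf^\rho$, the function $f^\rho$ is then curved there too. The difficulty is that this place is unknown and depends on the direction. So we use a potential whose curvature at a point $v$ collects the curvature of $f^\rho$ along the segments from $v$ to $x$ and to $y$. By convexity, the potential exceeds the divergence of $f^\rho$ by at most the number of scales used.

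In the algorithm, $\mathcal C$ is a level set of the current subproblem. A mini-batch error adds a linear term to that subproblem, and Theorem 3.3 says that this term is almost constant on $\mathcal C$. It stays fixed during a whole call to $\mathsf{Accelerate}$, so momentum cannot amplify it. Every call to $\mathsf{Solve}$ needs the same relative accuracy $q^{-7}$, so the batch sizes do not compound across levels.

## 4 Optimality and the Single-Pass Setting

The best curvature scores are nonincreasing in $\rho$. Their products with $\rho$ are nondecreasing, because $f^{\rho'}\preceq\frac{\rho'}\rho f^\rho$ for $\rho\le\rho'$. We therefore call a function $N$ on $[\mu,L]$ *admissible* if $N(\rho)$ is nonincreasing, $\rho N(\rho)$ is nondecreasing, and $1\le N(\rho)\le\min\{n,L/\rho\}$.

**Theorem 4.1** (lower bound)**.** *Let $N$ be admissible, and let $\varepsilon\le\Delta_0/(C_2\kappa)$ for a large absolute constant $C_2$. Suppose a randomized algorithm reaches expected error below $\varepsilon$ on every problem (1.1) that has initial error at most $\Delta_0$ and curvature scores $\tau_i(\rho)=N(\rho)/n$. Then it makes $\Omega(n+W)$ queries on one of them.*

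This is a short reduction to Theorem 2.4. To compare it with Theorem 3.1, run NestedAVR with $p=\varepsilon/\Delta_0$ and return the better of its output and $x^0$. The expected error is then at most $2\varepsilon$.

Now let $f=\mathbb E[g]$, where we can only draw i.i.d. convex $L$-smooth functions $g$. Suppose that $g\preceq N(\rho)f^\rho$ almost surely, with $1\le N(\rho)\le L/\rho$. Let $x^*$ minimize $F$. Let $H\succ0$ be any matrix with $F(u)-F^*\ge\frac12\|u-x^*\|_H^2$ for all $u$; the choice $H=\mu I$ always works. Put

$$\varsigma^2=\mathbb E\,\|\nabla g(x^*)-\nabla f(x^*)\|_{H^{-1}}^2 .$$

**Theorem 4.2** (single pass)**.** *With probability at least $0.9$, one can find $x$ with $F(x)-F^*\le\varepsilon$ from*

$$\Gamma\,W\,\ell\ln\ell+O(\varsigma^2/\varepsilon)$$

*samples, each of which is used for at most two gradients and then discarded.*

If $g\preceq\tilde\kappa f$, then $W\le\sqrt{\tilde\kappa\kappa}$. For least squares with Hessian $H$, the two terms correspond to the bias and variance terms of [10]. That paper defines $\tilde\kappa$ by a moment bound, whereas we need an almost sure bound.

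# Appendix

## A Proof of Theorem 3.3

### A.1 A Multi-Scale Potential

We use the three-point identity

$$\langle\nabla g(c)-\nabla g(z),z'-z\rangle=D_g(z',z)+D_g(z,c)-D_g(z',c). \tag{A.1}$$

**Lemma A.1.** *Let $\mathcal C$ be a convex set of diameter at most $R$. Let $g,h$ be differentiable, with $0\le D_g(u,v)\le D_h(u,v)\le\frac\beta2\|u-v\|^2$ for $u,v\in\mathcal C$. Fix $a\in\mathcal C$, $\theta\in(0,1]$ and an integer $K\ge1$. Let $t_k=(1+\theta)^{-k}$ and*

$$\Phi_a(v)\stackrel{\rm def}{=}\sum_{k=0}^K\frac1{t_k}D_h\big(a+t_k(v-a),\,a\big).$$

*Then for all $v,v'\in\mathcal C$ we have $0\le\Phi_a(v)\le(K+1)D_h(v,a)$ and*

$$\big|\langle\nabla g(v)-\nabla g(a),v'-v\rangle\big|\le\theta\,\langle\nabla g(v)-\nabla g(a),v-a\rangle+D_{\Phi_a}(v',v)+t_K\beta R^2 .$$

*Proof.* The function $D_h(\cdot,a)$ is convex on $\mathcal C$, nonnegative, and zero at $a$. So each term of $\Phi_a(v)$ lies in $[0,D_h(v,a)]$, which is the first claim.

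For the second claim, let $w=v'-v$, $z_k=a+t_k(v-a)$ and $z'_k=a+t_k(v'-a)$. These points lie in $\mathcal C$, and

$$z'_k-z_k=t_kw,\qquad D_{\Phi_a}(v',v)=\sum_{k=0}^K\frac{D_h(z'_k,z_k)}{t_k}.$$

For $k<K$, let $d_k=\nabla g(z_k)-\nabla g(z_{k+1})$ and $m_k=\langle d_k,v-a\rangle$. Then

$$D_g(z_k,z_{k+1})+D_g(z_{k+1},z_k)=(t_k-t_{k+1})m_k=\theta t_{k+1}m_k .$$

So $m_k\ge0$, and each of these two divergences is at most $\theta t_{k+1}m_k$.

Apply (A.1) with $(c,z,z')=(z_{k+1},z_k,z'_k)$, and again with $(c,z,z')=(z_k,z_{k+1},z'_{k+1})$. Dropping the last divergence each time gives

$$-\langle d_k,w\rangle\le\frac{D_h(z'_k,z_k)}{t_k}+\theta m_k,\qquad \langle d_k,w\rangle\le\frac{D_h(z'_{k+1},z_{k+1})}{t_{k+1}}+\theta m_k .$$

Summing each inequality over $k<K$ yields

$$\big|\langle\nabla g(v)-\nabla g(z_K),w\rangle\big|\le D_{\Phi_a}(v',v)+\theta\langle\nabla g(v)-\nabla g(z_K),v-a\rangle .$$

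By monotonicity of $\nabla g$, the last term can only grow when $z_K$ is replaced by $a$.

Finally, apply (A.1) with $(c,z,z')=(a,z_K,z'_K)$. All three divergences lie in $[0,\frac\beta2t_K^2R^2]$. Hence $|\langle\nabla g(z_K)-\nabla g(a),w\rangle|\le t_K\beta R^2$. Adding the two bounds finishes the proof. □

### A.2 Proof Details

Since $\frac\rho2\|u-x\|^2\le\Delta$ on $\mathcal C$, we may take $R^2=8\Delta/\rho$. We use Lemma A.1 with

$$h=Nf^\rho,\qquad\beta=2NL,\qquad\theta=\frac\eta{144},\qquad K=\Big\lceil\frac2\theta\ln\frac{16NL}{\rho\theta}\Big\rceil .$$

Then $t_K\beta R^2\le\theta\Delta$. For $a\in\{x,y\}$ we have $0\le\Phi_a\le(K+1)N\Delta$ on $\mathcal C$. Let $Z=\sup_{u,u'\in\mathcal C}\langle\xi,u-u'\rangle$, and let $\zeta_j=\nabla g_j(x)-\nabla g_j(y)$ have mean $\bar\zeta$.

**The expectation.** Let $U\in\mathcal C$ be any measurable function of $g_1,\dots,g_b$. Define two martingales with values in $\mathcal C$:

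$$U_j=\mathbb E[U\mid g_1,\dots,g_j],\qquad V_j=\tfrac13(U_j+x+y).$$

Given $g_1,\dots,g_{j-1}$, both $\zeta_j-\bar\zeta$ and $U_j-U_{j-1}$ have mean zero. Therefore

$$\mathbb E\langle\zeta_j-\bar\zeta,U\rangle=\mathbb E\langle\zeta_j-\bar\zeta,U_j-U_{j-1}\rangle=3\,\mathbb E\langle\zeta_j,V_j-V_{j-1}\rangle. \tag{A.2}$$

Write $\zeta_j=(\nabla g_j(V_{j-1})-\nabla g_j(y))-(\nabla g_j(V_{j-1})-\nabla g_j(x))$ and apply Lemma A.1 to both parts:

$$|\langle\zeta_j,V_j-V_{j-1}\rangle|\le\sum_{a=x,y}\Big(\theta\langle\nabla g_j(V_{j-1})-\nabla g_j(a),V_{j-1}-a\rangle+D_{\Phi_a}(V_j,V_{j-1})+\theta\Delta\Big). \tag{A.3}$$

Consider the first term. The sample $g_j$ is independent of $V_{j-1}$, so in expectation we may replace $g_j$ by $f$. The point

$$V^+=V_{j-1}+\tfrac12(V_{j-1}-a)=\tfrac12U_{j-1}+\tfrac12(x+y-a)$$

lies in $\mathcal C$. Convexity of $D_f(\cdot,a)$ gives

$$\langle\nabla f(V_{j-1})-\nabla f(a),V_{j-1}-a\rangle\le2\big(D_f(V^+,a)-D_f(V_{j-1},a)\big)\le2\Delta .$$

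The second term telescopes, because $(V_j)$ is a martingale and $\Phi_a$ is not random:

$$\sum_{j=1}^b\mathbb E\,D_{\Phi_a}(V_j,V_{j-1})=\mathbb E\,\Phi_a(V_b)-\Phi_a(V_0)\le(K+1)N\Delta .$$

Averaging (A.2) over $j$ and using (A.3), we get $|\mathbb E\langle\xi,U\rangle|\le18\theta\Delta+6(K+1)N\Delta/b$. Now let $U$ be a maximizer, and then a minimizer, of $\langle\xi,\cdot\rangle$ on $\mathcal C$. This gives

$$\mathbb EZ\le36\theta\Delta+12(K+1)N\Delta/b .$$

**The tail.** For fixed $u,u'\in\mathcal C$,

$$\langle\zeta_j,u-u'\rangle=D_{g_j}(u,y)-D_{g_j}(u,x)-D_{g_j}(u',y)+D_{g_j}(u',x).$$

Each divergence lies in $[0,N\Delta]$ and has mean at most $\Delta$. So the left side has absolute value at most $2N\Delta$ and second moment at most $8N\Delta^2$. Apply Theorem 2.5 with $Y_j=\zeta_j-\bar\zeta$, $\mathcal T=\mathcal C-\mathcal C$ and $M=4N\Delta$. With probability at least $1-p$,

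$$\frac Z\Delta\le\frac\eta2+\frac{24(K+1)N}b+4\sqrt{\frac{N\ln(1/p)}b}+\frac{8N\ln(1/p)}b .$$

The right side is at most $\eta$ when $C_1$ is large enough. □

## B Convergence Analysis for NestedAVR

For a level-$j$ problem $P$, we write $x^*$ for its minimizer, $e(u)=P(u)-P(x^*)$ for its error, and $\rho=\rho_j$. For a second problem $P'$ we write $e'$ for the error. The variable $u$ always ranges over $X$. We use $\frac\rho2\|u-x^*\|^2\le e(u)$ without further mention. Our parameters satisfy

$$20^J\le q\qquad\text{and}\qquad q^8L\le\rho_J\le q^9L .$$

### B.1 Accurate Points

A small objective value does not bound the divergences in Theorem 3.3, because the gradient can still be large. So we track a stronger notion.

**Definition B.1.** *A point $x\in X$ is $(\Delta,A)$-accurate for $P$ if $e(x)\le\Delta$ and $D_f(u,x)\le A(\Delta+e(u))$ for all $u$.*

This property is preserved when $\Delta$ or $A$ increases.

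For $t\in(0,1]$, let $u_t=x+t(u-x)$. Since $P-f$ is convex,

$$tD_f(u,x)-D_f(u_t,x)=tf(u)+(1-t)f(x)-f(u_t)\le te(u)+(1-t)e(x)-e(u_t).$$

Therefore

$$D_f(u,x)\le\tfrac1tD_f(u_t,x)+\tfrac1te(x)+e(u). \tag{B.1}$$

**Lemma B.2** (adding a linear term)**.** *Let $P'=P+\langle\xi,\cdot\rangle$, where $|\langle\xi,u-x^*\rangle|\le\frac12(e(u)+E)$ for all $u$. Let $\Delta\ge E$. A point that is $(\Delta,A)$-accurate for one of $P,P'$ is $(3\Delta,2A)$-accurate for the other.*

*Proof.* Up to a constant, $P'(u)$ equals $e(u)+\langle\xi,u-x^*\rangle$. This function lies between $\frac12e(u)-\frac E2$ and $\frac32e(u)+\frac E2$, and its minimum lies in $[-\frac E2,0]$. So $e'\le2e+E$ and $e\le2e'+E$. Substitute these into Definition B.1. □

**Lemma B.3** (adding a quadratic term)**.** *Let $P'=P+\frac{(q-1)\rho}2\|\cdot-y\|^2$, where $\frac\rho2\|y-x^*\|^2\le E$. Let $A\ge1$.*

*(a) If $x$ is $(E,A)$-accurate for $P$, then it is $(4qE,A)$-accurate for $P'$.*

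*(b) If $x$ is $(E,A)$-accurate for $P'$ and $e(x)\le E$, then it is $(2q^2E,5A)$-accurate for $P$.*

*Proof.* We have $0\le\min P'-\min P\le qE$, so

$$e(u)-qE\le e'(u)\le e(u)+\tfrac{(q-1)\rho}2\|u-y\|^2 .$$

For (a), $\frac\rho2\|x-y\|^2\le4E$ gives $e'(x)\le4qE$. Also $D_f(u,x)\le A(E+qE+e'(u))$.

For (b), take $t=1/q$. Convexity gives $e(u_t)\le E+te(u)$. Writing $u_t-y=(1-t)(x-x^*)+t(u-x^*)+(x^*-y)$ gives $\frac\rho2\|u_t-y\|^2\le6E+3t^2e(u)$. Hence $e'(u_t)\le(6q-5)E+4te(u)$, and

$$D_f(u_t,x)\le A\big((6q-4)E+4te(u)\big).$$

By (B.1), $D_f(u,x)\le6Aq^2E+5Ae(u)\le5A(2q^2E+e(u))$. □

Let $p'$ be $p$ divided by the total number of mini-batches that the algorithm draws. That number is deterministic, and its logarithm is $O(\ln(\kappa\ell))$ by the count in Section B.3.

**Lemma B.4** (mini-batch error)**.** *Let $x$ and $y$ be $(\Delta,q)$-accurate for a level-$j$ problem. Let $\xi$ be the error in estimating $\nabla f(x)-\nabla f(y)$ from at least $b_j$ fresh samples at scale $\bar\rho_j$. With probability at least $1-p'$,*

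$$|\langle\xi,u-x^*\rangle|\le3q^{-8}(\Delta+e(u))\qquad\text{for all }u .$$

*Proof.* The set $\mathcal C=\{u:e(u)\le\Delta\}$ is compact and convex, and contains $x$, $y$ and $x^*$. For $u\in\mathcal C$ and $a\in\{x,y\}$,

$$D_{f^{\bar\rho_j}}(u,a)\le2q\Delta+4\Delta\le3q\Delta .$$

We have $N(\bar\rho_j)\le L/\bar\rho_j\le\kappa$, so $b_j$ is large enough to apply Theorem 3.3 with $\eta=q^{-9}$ and failure probability $p'$. This gives $|\langle\xi,u-x^*\rangle|\le3q^{-8}\Delta$ on $\mathcal C$. For $u\notin\mathcal C$, apply this bound to $x^*+\frac\Delta{e(u)}(u-x^*)\in\mathcal C$. □

### B.2 The Recursion

The next lemma is the usual analysis of an inexact accelerated proximal step [8, 15]. We prove the form that we need.

**Lemma B.5.** *Let $\mathcal E(w,z)=e(w)+\frac\rho2\|z-x^*\|^2$. Given $w\in X$ and $z$, let $y=\frac{w+\alpha z}{1+\alpha}$ and $P'=P+\frac{(q-1)\rho}2\|\cdot-y\|^2$. If $e'(w^+)\le\varepsilon'$ and $z^+=w+(w^+-w)/\alpha$, then*

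$$\mathcal E(w^+,z^+)\le(1-\tfrac\alpha2)\,\mathcal E(w,z)+4\varepsilon'/\alpha .$$

*Proof.* Let $\hat w$ minimize $P'$, and let $u=(1-\alpha)w+\alpha x^*$. Since $P'$ is $q\rho$-strongly convex,

$$P'(w^+)+\tfrac{q\rho}2\|u-\hat w\|^2\le P'(u)+\varepsilon',\qquad\tfrac{q\rho}2\|w^+-\hat w\|^2\le\varepsilon' .$$

Young's inequality gives $\|u-\hat w\|^2\ge(1-\frac\alpha2)\|u-w^+\|^2-(\frac2\alpha-1)\|w^+-\hat w\|^2$. Also $u-w^+=\alpha(x^*-z^+)$ and $q\alpha^2=1$. Combining these facts,

$$(1-\tfrac\alpha2)\,\mathcal E(w^+,z^+)\le e(u)+\tfrac{(q-1)\rho}2\|u-y\|^2+2\varepsilon'/\alpha .$$

By strong convexity, $e(u)\le(1-\alpha)e(w)-\frac\rho2\alpha(1-\alpha)\|w-x^*\|^2$. Since $u-y=\alpha\big(x^*-\frac{z+\alpha w}{1+\alpha}\big)$,

$$\tfrac{(q-1)\rho}2\|u-y\|^2\le\tfrac\rho2(1-\alpha)\big(\|z-x^*\|^2+\alpha\|w-x^*\|^2\big).$$

These two bounds add up to $(1-\alpha)\mathcal E(w,z)$. Divide by $1-\frac\alpha2$ and use $1-\alpha\le(1-\frac\alpha2)^2$. □

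Let $A_j=2^j10^J$, so that $A_j\le q$ for all $j\le J$.

**Lemma B.6.** *Let $P$ be the level-$j$ problem with data $(x,v)$.*

*(a) If $x$ is $(\Delta,A_j)$-accurate for $P$, then $\mathsf{Solve}_j(x,v)$ is $(q^{-7}\Delta,\,10^{J-j})$-accurate for $P$.*

*(b) If $j<J$ and $x$ is $(\Delta,A_{j+1})$-accurate for $P$, then $\mathsf{Accelerate}_j(x,v)$ is $\big(\frac\Delta{9q},\,5\cdot10^{J-j-1}\big)$-accurate for $P$.*

*Each claim fails with probability at most $p'$ times the number of mini-batches drawn during the call.*

*Proof.* We use downward induction on $j$. Each invocation of Lemma B.4 or of the induction hypothesis is conditional on the past and on all earlier invocations succeeding. The failure probabilities therefore add up as stated.

**Claim (a) for $j=J$.** The output $\hat x$ minimizes $P-D_f(\cdot,x)$. Comparing it with $x^*$,

$$e(\hat x)\le D_f(\hat x,x)\le\tfrac L2\|\hat x-x\|^2\le2q^{-8}(e(\hat x)+\Delta).$$

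So $e(\hat x)\le q^{-7}\Delta$. In the same way $D_f(u,\hat x)\le2q^{-8}(e(u)+e(\hat x))$, so $\hat x$ is $(q^{-7}\Delta,1)$-accurate.

**Claim (a) for $j+1$ implies claim (b) for $j$.** Up to a constant, the problem passed to $\mathsf{Solve}_{j+1}$ in iteration $t$ is

$$P_t=P+\tfrac{(q-1)\rho}2\|\cdot-y_t\|^2 .$$

Indeed, the two functions differ by an affine term, and their smooth parts have the same gradient at $x$. Let $\mathcal E_t=\mathcal E(w_t,z_t)$. Since $y_t$ is a convex combination of $w_t$ and $z_t$, we have $\frac\rho2\|y_t-x^*\|^2\le\mathcal E_t$. We show by induction on $t$ that

$$\mathcal E_t\le2\Delta(1-\tfrac\alpha2)^t+8q^{-4}\Delta. \tag{B.2}$$

This holds for $t=0$. If it holds for $t$, then $\mathcal E_t\le3\Delta$. By Lemma B.3(a) with $E=3\Delta$, the point $x$ is $(q^2\Delta,A_{j+1})$-accurate for $P_t$. So $w_{t+1}$ is $(q^{-5}\Delta,10^{J-j-1})$-accurate for $P_t$. Lemma B.5 with $\varepsilon'=q^{-5}\Delta$ gives (B.2) for $t+1$, because $4\varepsilon'/\alpha=\frac\alpha2\cdot8q^{-4}\Delta$.

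By the choice of $T$, both $\mathcal E_T$ and $\mathcal E_{T+1}$ are at most $10q^{-4}\Delta$. Apply Lemma B.3(b) to $P_T$ with $E=10q^{-4}\Delta$. It shows that $w_{T+1}$ is $(20q^{-2}\Delta,\,5\cdot10^{J-j-1})$-accurate for $P$. This suffices because $q\ge180$.

**Claim (b) for $j$ implies claim (a) for $j$.** Here $x_0=x$. Suppose $x_k$ is $(q^{-k}\Delta,A_j)$-accurate for $P$, as is true for $k=0$. Up to a constant, the level-$j$ problem with data $(x_k,v_k)$ is $P'=P+\langle\xi,\cdot\rangle$, where $\xi$ is the error in estimating $\nabla f(x_k)-\nabla f(x_0)$.

Both $x_0$ and $x_k$ are $(\Delta,q)$-accurate for $P$. By Lemma B.4, the hypothesis of Lemma B.2 holds with $E=\frac13q^{-7}\Delta$. We conclude in three steps.

1. By Lemma B.2, $x_k$ is $(3q^{-k}\Delta,A_{j+1})$-accurate for $P'$.
2. By claim (b), $x_{k+1}$ is $(\frac13q^{-k-1}\Delta,\,5\cdot10^{J-j-1})$-accurate for $P'$.
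3. By Lemma B.2, $x_{k+1}$ is $(q^{-k-1}\Delta,10^{J-j})$-accurate for $P$.

Since $10^{J-j}\le A_j$, the argument continues until $k+1=7$. □

### B.3 Proof of Theorem 3.1

**Accuracy.** The level-$0$ problem with data $(x,\nabla f(x))$ is $F$, up to a constant. Apply (B.1) to $F$ with $t=1/\kappa$:

$$D_f(u,x^0)\le\tfrac\mu2\|u-x^0\|^2+\kappa\Delta_0+e(u)\le3(\kappa\Delta_0+e(u)).$$

So $x^0$ is $(\kappa\Delta_0,A_0)$-accurate. By Lemma B.6(a), each outer iteration divides the first parameter by $q^7$ and keeps the second at $A_0=10^J$. After $\ell$ iterations the error is at most $\varepsilon$. The total failure probability is at most $p$.

**Cost.** An outer iteration computes one full gradient. The number of calls it makes to $\mathsf{Solve}_j$ is

$$\big(7(T+1)\big)^j\le(70\ln q)^j\sqrt{\rho_j/\mu}\le(70\ln q)^J\,q^5\sqrt{\bar\rho_j/\mu}.$$

Both $q^{O(1)}$ and $(70\ln q)^J$ are of the form $\Gamma$. A call at level $j<J$ makes $14b_j$ queries of its own. So level $j$ costs at most

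$$\Gamma\,N(\bar\rho_j)\sqrt{\bar\rho_j/\mu}\,\ln(\ell/p)\le\Gamma\,W\ln(\ell/p)$$

queries per outer iteration. Summing over the $J\le\Gamma$ levels gives the query bound. Each call at level $J$ takes one proximal step. □

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

**The term $n$.** Let $d=1$, $\Psi(x)=\frac\mu2x^2$ and $x^0=0$. For one uniformly random index, let $f_i(x)=\pm n\sqrt{2\mu\Delta_0}\,x$ with a random sign. Let all other $f_i$ be zero. Any scores are valid for this problem, and the initial error is $\Delta_0$.

With at most $n/2$ queries, the algorithm misses the special index with probability at least $1/2$. In that case its output is independent of the sign, and its expected error is at least $\Delta_0$. So its overall expected error is at least $\Delta_0/2>\varepsilon$.

**The term $W$.** Let $\rho_*$ attain the maximum in (1.3), and let $N_*=N(\rho_*)$. If $\rho_*<2C_0\mu$, then $W=O(n)$ and we are done. Otherwise set

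$$m=\max\{1,\lfloor N_*/2\rfloor\},\qquad k=\lfloor n/m\rfloor,\qquad\bar L=m\rho_* .$$

Then $m\ge N_*/4$, $1/k\le N_*/n$ and $\bar L\le L$.

Take any functions $h_1,\dots,h_m$ that are $\bar L$-smooth and $\mu$-strongly convex. Let $f_1,\dots,f_n$ consist of $k$ copies of $\frac n{mk}h_c$ for each $c$, padded with zero functions. Let $\Psi$ be the indicator of the feasible set. Then $f=\frac1m\sum_ch_c$, and the average smoothness is at most $\bar L$. Moreover,

$$\tfrac1nf_i\preceq\tfrac1kf\qquad\text{and}\qquad\tfrac1nf_i\preceq\tfrac{\rho_*}{2k}\|\cdot\|^2 .$$

For $\rho\le\rho_*$, the first relation and $N(\rho)\ge N_*$ show that $N(\rho)/n$ is a valid score. For $\rho\ge\rho_*$, the second relation and $\rho N(\rho)\ge\rho_*N_*$ show the same.

A query to $f_i$ can be answered with at most one query to some $h_c$. If $m\ge2$, Theorem 2.4 therefore forces

$$c_0\sqrt{m\bar L/\mu}=c_0m\sqrt{\rho_*/\mu}\ge c_0W/4$$

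queries. If $m=1$, let $h_1$ be the average of a two-function instance of Theorem 2.4 with smoothness $\rho_*$. Each query is then answered with two, and the bound is again $\Omega(W)$. □

### C.2 Proof of Theorem 4.2

Lemma B.6 uses only property (2.1) of the samples, so it holds when they come from the stream. It remains to replace the full gradients. Take $p=1/20$, and include the batches below in the count that defines $p'$.

Let $x_0=x^0$ and $\varepsilon_r=\varepsilon q^{\ell-r}$. For $r=0,\dots,\ell-1$, let $v_r$ be the average of $\nabla g(x_r)$ over

$$B_r=b_0+\big\lceil480\cdot2^{\ell-r}\varsigma^2/\varepsilon_{r+1}\big\rceil$$

fresh samples, and set $x_{r+1}=\mathsf{Accelerate}_0(x_r,v_r)$. We show that $x_r$ is $(\varepsilon_r,A_0)$-accurate for $F$. For $r=0$ this follows from Section B.3, since $\varepsilon_0\ge\kappa\Delta_0$.

Write $v_r-\nabla f(x_r)=\xi'+\xi''$. Here $\xi'$ is the error of the batch in estimating $\nabla f(x_r)-\nabla f(x^*)$, and $\xi''$ is its error in estimating $\nabla f(x^*)$.

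The optimality condition at $x^*$ gives $D_f(u,x^*)\le e(u)$, so $x^*$ is $(\varepsilon_r,1)$-accurate. By Lemma B.4, except with probability $p'$,

$$|\langle\xi',u-x^*\rangle|\le\tfrac14e(u)+\tfrac1{12}\varepsilon_{r+1}.$$

For the other part, Young's inequality gives

$$|\langle\xi'',u-x^*\rangle|\le\tfrac18\|u-x^*\|_H^2+2\|\xi''\|_{H^{-1}}^2\le\tfrac14e(u)+2\|\xi''\|_{H^{-1}}^2 .$$

We have $\mathbb E\|\xi''\|^2_{H^{-1}}=\varsigma^2/B_r$. By Markov's inequality, $2\|\xi''\|^2_{H^{-1}}\le\frac1{12}\varepsilon_{r+1}$ except with probability $2^{r-\ell}/20$.

So Lemma B.2 applies with $E=\varepsilon_{r+1}/3$. The three steps at the end of the proof of Lemma B.6 show that $x_{r+1}$ is $(\varepsilon_{r+1},A_0)$-accurate. In particular $F(x_\ell)-F^*\le\varepsilon$, and the total failure probability is at most $1/10$.

Since $q\ge4$, we have $\sum_rB_r=O(\ell b_0+\varsigma^2/\varepsilon)$. The samples drawn inside $\mathsf{Accelerate}_0$ were counted in Section B.3. □
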